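# Projected gradient methods with nonsummable steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be bounded below, with uniformly continuous gradient, on a closed convex subset of $R^n$. Calamai and Moré proved that the gradient projection method drives the projected gradients to zero if the steps are bounded, give sufficient decrease, and pass at every iteration a test that excludes short steps. We show that it is enough for this test to be passed infinitely often, and that it can be omitted if the steps have infinite sum. Among conditions on the sequence of steps alone, boundedness and nonsummability are also necessary when $n\ge2$. The proof rests on a stability estimate for subgradients of convex functions, and it allows inexact gradients and metrics that vary arbitrarily between fixed bounds. For this wider class of methods, a convergent sequence with nonsummable steps and vanishing gradient errors identifies the active constraints of a nondegenerate linearly constrained problem. The dimension plays an essential role. The improved theorem fails in Hilbert space, and for a fixed metric the worst amplification of gradient errors is exponential in $n$.

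*Key words:* Projected gradients, nonsummable steps, inexact gradients, variable metrics, active constraints, convergence theory.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of $R^n$, and let $f$ be continuously differentiable on an open set containing $\Omega$. For the problem

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

the gradient projection method of Goldstein (1964) and Levitin and Polyak (1966) sets

$$x_{k+1}=x_k(\alpha_k),\qquad x_k(\alpha)=P(x_k-\alpha\nabla f(x_k)),\tag{1.2}$$

where $x_0\in\Omega$, $\alpha_k>0$, and $P$ is the projection into $\Omega$ for an inner product norm. We are concerned with the *projected gradient* $\nabla_\Omega f(x)$, the projection of $-\nabla f(x)$ into the tangent cone $T(x)$. Its convergence to zero is the property behind the finite identification of active constraints (Burke and Moré (1988)). This property is stronger than stationarity of limit points, and stronger than convergence to zero of the residual $x_k-x_k(1)$. For instance, if $f(x)=x$ on $[0,\infty)$, then $\|\nabla_\Omega f(x)\|=1$ at every $x>0$.

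Calamai and Moré (1987) impose three conditions on the step, with constants $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2,\gamma_3>0$. The first two are

$$f(x_{k+1})\le f(x_k)+\mu_1(\nabla f(x_k),x_{k+1}-x_k),\tag{1.3}$$

$$\alpha_k\le\gamma_3.\tag{1.4}$$

The third is that

$$\alpha_k\ge\gamma_1\quad\text{or}\quad\alpha_k\ge\gamma_2\bar\alpha_k>0\tag{1.5}$$

for some $\bar\alpha_k$ with

$$f(x_k(\bar\alpha_k))>f(x_k)+\mu_2(\nabla f(x_k),x_k(\bar\alpha_k)-x_k).\tag{1.6}$$

Their main result (their Theorem 3.2) is that $\nabla_\Omega f(x_k)\to0$ if these conditions hold for all $k$, $f$ is bounded below on $\Omega$, and $\nabla f$ is uniformly continuous on $\Omega$.

Later work has enlarged the class of problems while keeping a safeguard of the type (1.5). Kanzow and Mehlitz (2022) and De Marchi (2023) treat composite problems with nonmonotone backtracking, and Olikier and Waldspurger (2024) prove that backtracking yields Bouligand stationary limit points on any closed set. Pauwels (2024) shows that the projected gradients tend to zero on a closed set if $\nabla f$ is Lipschitz, the step is a small constant, and the iterates have a limit point.

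Without constraints, the safeguard can be replaced by the classical condition

$$\sum_{k=0}^\infty\alpha_k=\infty;\tag{1.7}$$

see, for example, Bertsekas and Tsitsiklis (2000). With constraints, the results for diminishing steps that we know of concern weaker measures of stationarity. Solodov and Zavriev (1998) study limit points, and Li and Milzarek (2022) study the residual. Qiu, Jiang and Milzarek (2023) obtain identification with diminishing steps and stochastic gradients, but they replace (1.2) by a different iteration.

Our main result, Theorem 3.3, is that the theorem of Calamai and Moré remains true if (1.5) holds only for infinitely many $k$, or if (1.5) is replaced by (1.7). Nothing further is assumed about $f$ or $\Omega$.

The difficulty can be seen from the elementary inequality

$$\|\nabla_\Omega f(x_{k+1})\|\le\|\nabla_\Omega f(x_k)\|+\|\nabla f(x_{k+1})-\nabla f(x_k)\|.$$

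If $\nabla f$ is Lipschitz, this inequality shows that the projected gradient grows little along a short path, and the unconstrained argument goes through. If $\nabla f$ is only uniformly continuous, the increments can have an arbitrarily large sum along a short path with many steps. Errors in the gradient and changes of metric cause the same trouble even for a linear $f$. We prove that in $R^n$ any number of small perturbations can raise the projected gradient only by a bounded factor. The bound is independent of $\Omega$ and of the steps, but it must depend on $n$. Indeed, Theorem 3.3 is false in Hilbert space, where the proof of Calamai and Moré remains valid.

Section 2 contains the stability estimate. In Section 3 we prove the convergence theorems, allowing inexact gradients and variable metrics. Section 4 deals with identification, and Section 5 with weakly convex composite problems and sets of positive reach. The examples of Section 6 show that the conditions on the steps and the dependence on the dimension cannot be removed.

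## 2. A stability estimate

Throughout this section $x_k,\xi_k\in R^n$ and $h_k\in R$ are given for $0\le k\le q$, and they satisfy

$$h_j\ge h_i+(\xi_i,x_j-x_i),\qquad 0\le i,j\le q.\tag{2.1}$$

This holds if $h_k$ and $\xi_k$ are the value and a subgradient of a convex function at $x_k$.

For exact proximal steps, where $\xi_{k+1}=(x_k-x_{k+1})/\alpha_k$, the norms $\|\xi_k\|$ are nonincreasing; see Güler (1991), and Brézis (1973) for the continuous case. We need a substitute for this fact when every step is perturbed. The following lemma shows that each large increase of $\|\xi_k\|$ uses up a direction in $R^n$.

**Lemma 2.1.** *Let (2.1) hold with $q\ge1$, let $c\in(0,1]$, and set $\Lambda=2/c^2$. Assume that for $1\le k\le q$ the vectors $\xi_k$ and $x_{k-1}-x_k$ are nonzero, and that the angle $\theta_k$ between them satisfies $\cos\theta_k\ge c$. Then*

$$\|\xi_{k-1}\|\ge c\|\xi_k\|,\qquad1\le k\le q.\tag{2.2}$$

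*Moreover, there are indices $q=k_0>k_1>\dots>k_M\ge0$, with $M\ge0$, for which the numbers $a_m=\|\xi_{k_m}\|$ have the following properties.*

(a) *$a_{m+1}\le a_m/\Lambda$ for $m<M$, and $\|\xi_k\|\ge a_m$ for $k\ge k_m$.*

(b) *$\|\xi_q\|\le\Lambda(\Lambda/c)^M\|\xi_0\|$.*

(c) *For $1\le m\le M$ the vector $y_m=x_{k_m}-x_q$ is nonzero, and the unit vectors $u_m=\xi_{k_m}/a_m$ and $w_m=y_m/\|y_m\|$ satisfy*

$$(u_m,w_m)\ge\min_{k>k_m}\cos\theta_k,\qquad (u_m,w_l)\le\frac{\Lambda^{m-l}}{c}\quad(m<l\le M).$$

**Proof.** Two applications of (2.1) give $(\xi_{k-1},x_{k-1}-x_k)\ge(\xi_k,x_{k-1}-x_k)$, and (2.2) follows. In particular $\xi_0\ne0$.

Given $k_m$, let $k_{m+1}$ be the largest $k<k_m$ with $\|\xi_k\|\le a_m/\Lambda$. If there is no such index, set $M=m$. Part (a) follows by induction on $m$. The index $k=k_{m+1}+1$ satisfies $\|\xi_k\|>a_m/\Lambda$, so (2.2) gives $a_{m+1}\ge ca_m/\Lambda$. The stopping rule gives $\|\xi_0\|>a_M/\Lambda$. These inequalities prove (b).

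For (c), let $H_m=h_{k_m}-h_q$ and $c_m=\min_{k>k_m}\cos\theta_k$. By (2.1),

$$h_{k-1}-h_k\ge\cos\theta_k\,\|\xi_k\|\,\|x_{k-1}-x_k\|>0.$$

Hence $0<H_1<\dots<H_M$. Summing over $k>k_m$ and using (a) gives the first inequality in

$$c_ma_m\|y_m\|\le H_m\le(\xi_{k_m},y_m)\le a_m\|y_m\|,\tag{2.3}$$

and (2.1) gives the second. Thus $y_m\ne0$ and $(u_m,w_m)\ge c_m$. If $l>m$, then (2.1) and (2.3) yield

$$(\xi_{k_m},y_l)\le H_l-H_m+a_m\|y_m\|\le H_l+\Big(\frac1c-1\Big)H_m\le\frac{H_l}{c}\le\frac{a_l\|y_l\|}{c}.$$

We divide by $a_m\|y_l\|$ and use (a) to complete the proof. □

Bounds on the number $M$ now give the required estimate.

**Theorem 2.2.** *Let (2.1) hold, and let $\kappa\ge1$ and $\eta\ge0$. Assume that*

$$\Big\|\xi_{k+1}-B_k\frac{x_k-x_{k+1}}{\alpha_k}\Big\|\le\eta,\qquad0\le k<q,\tag{2.4}$$

*where $\alpha_k>0$ and $B_k$ is self-adjoint with eigenvalues in $[1,\kappa]$. Then*

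$$\|\xi_q\|\le C(n,\kappa)\max\{\|\xi_0\|,\eta\},$$

*where $C(n,1)=2^{16n+1}$, and $C(n,\kappa)=2(16\kappa^3)^{1+(1+8\kappa)^n}$ for $\kappa>1$.*

**Proof.** Let $b=\max\{\|\xi_0\|,\eta\}$, and let $j$ be the last index with $\|\xi_j\|\le4\kappa b$. We may assume that $j<q$. Discard the indices below $j$ and renumber, keeping the value of $b$. Then

$$\|\xi_0\|\le4\kappa b,\qquad\|\xi_k\|>4\kappa\eta\quad(k\ge1).$$

Fix $k\ge1$ and let $d=(x_{k-1}-x_k)/\alpha_{k-1}$. By (2.4), $\kappa\|d\|\ge\|\xi_k\|-\eta>0$, and

$$\frac{(\xi_k,d)}{\|d\|}\ge\|d\|-\eta\ge\frac{\|\xi_k\|}{\kappa}-2\eta\ge\frac{\|\xi_k\|}{2\kappa}.$$

Lemma 2.1 therefore applies with $c=1/(2\kappa)$ and $\Lambda=8\kappa^2$, and part (b) gives

$$\|\xi_q\|\le2(16\kappa^3)^{M+1}b.\tag{2.5}$$

Part (c) shows that $(u_m,w_m-w_l)\ge c/2$ for $m<l$. The open balls of radius $c/4$ about $w_1,\dots,w_M$ are thus disjoint, and they lie in a ball of radius $1+c/4$. Comparing volumes gives $M\le(1+8\kappa)^n$, which settles the case $\kappa>1$.

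Now let $\kappa=1$, so that $B_k=I$, $c=1/2$ and $\Lambda=8$. By (2.5) it suffices to prove that $M<4n$, and we may assume that $M\ge1$. Condition (2.4) places $\xi_k$ within $\eta$ of the line spanned by $x_{k-1}-x_k$. Since $\theta_k$ is acute,

$$\cos\theta_k\ge1-\sin^2\theta_k\ge1-\eta^2/a_m^2,\qquad k>k_m.$$

Hence $\|u_m-w_m\|\le\sqrt2\,\eta/a_m$. By (2.2), every $\xi_k$, including $\xi_0$, has norm greater than $2\eta$. For $l>m$ it follows that $\|u_m-w_m\|\le a_l/a_m\le8^{m-l}$, and so

$$(w_m,w_l)\le(u_m,w_l)+8^{m-l}\le3\cdot8^{m-l}.$$

Let $G$ be the Gram matrix of $w_1,\dots,w_M$, and let $G^+_{ml}=\max\{G_{ml},0\}$. The row sums of the symmetric matrix $G^+$ are at most $1+6/7<2$. Given a nonzero $\zeta\in R^M$, let $|\zeta|$ be the vector of absolute values of its components. Since $G$ is positive semidefinite,

$$\zeta^TG\zeta\le\zeta^TG\zeta+|\zeta|^TG|\zeta|\le2|\zeta|^TG^+|\zeta|<4\zeta^T\zeta.$$

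Thus the eigenvalues of $G$ are less than $4$. As $G$ has trace $M$ and rank at most $n$, we obtain $M<4n$. □

Counting directions on the sphere is familiar from the bounds of Manselli and Pucci (1991) and Daniilidis, David, Durand-Cartagena and Lemenant (2015) on the length of descent curves. Here it is used to bound a slope. The last part of the proof is a perturbed form of the fact that $R^n$ contains at most $2n$ unit vectors with nonpositive mutual inner products (Rankin (1955)).

## 3. The projected gradient

We carry out the analysis for a method with inexact gradients and a variable metric. No relation between successive metrics is required.

**Algorithm 3.1.** Let $x_0\in\Omega$ and $\kappa\ge1$. For $k\ge0$ choose a step $\alpha_k>0$, a vector $g_k=\nabla f(x_k)+e_k$, and a self-adjoint $B_k$ with eigenvalues in $[1,\kappa]$. Set

$$x_{k+1}=\operatorname{argmin}\Big\{(g_k,x-x_k)+\frac1{2\alpha_k}(B_k(x-x_k),x-x_k):x\in\Omega\Big\}.$$

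Method (1.2) is the case $B_k=I$, $e_k=0$. Let $N(x)=\{z:(z,y-x)\le0\text{ for all }y\in\Omega\}$ be the normal cone, and define

$$d_k=\frac{x_k-x_{k+1}}{\alpha_k},\qquad z_{k+1}=B_kd_k-g_k.\tag{3.1}$$

The optimality condition for $x_{k+1}$ is $z_{k+1}\in N(x_{k+1})$. It implies that

$$(g_k,x_k-x_{k+1})\ge(B_kd_k,x_k-x_{k+1})\ge\|d_k\|\,\|x_k-x_{k+1}\|.\tag{3.2}$$

Since $T(x)$ and $N(x)$ are polar cones, Moreau's decomposition gives

$$\|\nabla_\Omega f(x)\|=\min\{\|\nabla f(x)+z\|:z\in N(x)\}.\tag{3.3}$$

Adding an element of $N(x_k)$ to $g_k$ does not decrease the left side of (3.2), and therefore

$$\|d_k\|\le\|\nabla_\Omega f(x_k)\|+\|e_k\|.\tag{3.4}$$

**Definition.** *The iteration stalls if $\sum\|x_{k+1}-x_k\|<\infty$ and $\liminf\|d_k\|>0$.*

A stalled iteration has $\sum\alpha_k<\infty$. If in addition $e_k\to0$, then (3.4) shows that $\liminf\|\nabla_\Omega f(x_k)\|>0$. Under the assumptions of the next theorem, stalling is the only obstruction.

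Given an infinite set $K$ of indices, we say that $\nabla f$ is *uniformly continuous along* $K$ if

$$\omega(\delta)=\sup\{\|\nabla f(y)-\nabla f(x_k)\|:k\in K,\ y\in\Omega,\ \|y-x_k\|\le\delta\}$$

tends to zero with $\delta$. This holds if $\nabla f$ is uniformly continuous on $\Omega$. By compactness, it also holds if $\{x_k:k\in K\}$ is bounded.

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 3.1, with $\eta=\limsup\|e_k\|$ finite. Assume that $\{f(x_k)\}$ has a finite limit, that $\|x_{k+1}-x_k\|\to0$, and that $\nabla f$ is uniformly continuous along $K$. If the iteration does not stall, and in particular if (1.7) holds, then*

$$\limsup_{k\in K,\,k\to\infty}\|\nabla_\Omega f(x_k)\|\le\limsup_{k\in K,\,k\to\infty}\|\nabla f(x_k)+z_k\|\le3\kappa\,C(n,\kappa)\,\eta.\tag{3.5}$$

**Proof.** The first inequality follows from (3.3). For the second, fix $\varepsilon>\eta$. Choose $\delta>0$ with $2\omega(\delta)<\varepsilon-\eta$, and then $k_0\ge1$ such that for $i,k\ge k_0$

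$$\|e_k\|+2\omega(\delta)\le\varepsilon,\qquad\|x_{k+1}-x_k\|\le\frac\delta2,\qquad|f(x_i)-f(x_k)|\le\frac{\varepsilon\delta}2.\tag{3.6}$$

Let $q\in K$ with $q>k_0$. Let $j=j(q)$ be the smallest index in $[k_0,q]$ such that $\|d_k\|>2\varepsilon$ for all $k$ with $j\le k<q$. We claim that

$$\sum_{k=i}^{q-1}\|x_{k+1}-x_k\|\le\frac{f(x_i)-f(x_q)}\varepsilon\le\frac\delta2,\qquad j\le i\le q.\tag{3.7}$$

The second inequality is part of (3.6), and the first is trivial for $i=q$. Suppose that (3.7) holds for $i+1$, where $j\le i<q$. Then the segment from $x_i$ to $x_{i+1}$ lies within $\delta$ of $x_q$. On this segment $\nabla f$ differs from $g_i$ by at most $2\omega(\delta)+\|e_i\|\le\varepsilon$. The mean value theorem and (3.2) give

$$f(x_i)-f(x_{i+1})\ge(\|d_i\|-\varepsilon)\|x_i-x_{i+1}\|\ge\varepsilon\|x_i-x_{i+1}\|,$$

and (3.7) follows by downward induction.

If $j(q)=k_0$ for infinitely many $q\in K$, then $\|d_k\|>2\varepsilon$ for all $k\ge k_0$, and (3.7) shows that the iteration stalls. Hence $j>k_0$ for all large $q\in K$. For these $q$ the minimality of $j$ gives $\|d_{j-1}\|\le2\varepsilon$.

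Fix such a $q$, let $g=\nabla f(x_q)$, and set

$$h_k=(g,x_k),\qquad\xi_k=g+z_k,\qquad j\le k\le q.$$

These data satisfy (2.1) because $z_k\in N(x_k)$. By (3.6) and (3.7), the points $x_{j-1},\dots,x_q$ lie within $\delta$ of $x_q$. Consequently

$$\|\xi_{k+1}-B_kd_k\|=\|g-g_k\|\le\varepsilon,\qquad j-1\le k<q.$$

In particular $\|\xi_j\|\le(2\kappa+1)\varepsilon\le3\kappa\varepsilon$. Theorem 2.2, applied to the indices $j,\dots,q$, yields

$$\|\nabla f(x_q)+z_q\|=\|\xi_q\|\le3\kappa\,C(n,\kappa)\,\varepsilon.$$

Since $\varepsilon>\eta$ was arbitrary, (3.5) holds. □

The device in (3.7), which bounds the length of an excursion by the decrease in $f$, is standard in unconstrained minimization; see Bertsekas and Tsitsiklis (2000). There the proof ends with an appeal to the continuity of $\nabla f$. The mapping $\nabla_\Omega f$ is discontinuous, and Theorem 2.2 takes the place of that appeal.

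We can now prove the main result.

**Theorem 3.3.** *Let $f$ be continuously differentiable on the closed convex set $\Omega\subset R^n$, and let $\{x_k\}$ be generated by (1.2) with steps that satisfy (1.3) and (1.4). Assume that $\sum\alpha_k=\infty$, or that (1.5) holds for infinitely many $k$.*

(a) *If $f$ is bounded below on $\Omega$ and $\nabla f$ is uniformly continuous on $\Omega$, then*

$$\lim_{k\to\infty}\|\nabla_\Omega f(x_k)\|=0.$$

(b) *Without these two assumptions, $\nabla_\Omega f(x_k)$ tends to zero along every bounded subsequence of $\{x_k\}$.*

**Proof.** By (1.3), (1.4) and (3.2),

$$f(x_{k+1})\le f(x_k)-\frac{\mu_1}{\gamma_3}\|x_{k+1}-x_k\|^2.$$

In both cases the nonincreasing sequence $\{f(x_k)\}$ is bounded below. Hence it converges, and $\|x_{k+1}-x_k\|\to0$. By Theorem 3.2 with $\eta=0$, we only have to exclude stalling. This is immediate if $\sum\alpha_k=\infty$.

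Assume then that (1.5) holds on an infinite set $J$ and that the iteration stalls. The sequence $\{x_k\}$ converges, $\alpha_k\to0$, and $\|d_k\|\ge\varepsilon>0$ for large $k$. For large $k\in J$ the second alternative of (1.5) must hold, so $\bar\alpha_k\le\alpha_k/\gamma_2\to0$.

Write $u=x_k-x_k(\alpha_k)$ and $v=x_k-x_k(\bar\alpha_k)$. The vectors $u/\alpha_k-\nabla f(x_k)$ and $v/\bar\alpha_k-\nabla f(x_k)$ are normal to $\Omega$ at $x_k-u$ and $x_k-v$, respectively. Thus $(u/\alpha_k-v/\bar\alpha_k,u-v)\le0$, and the Cauchy–Schwarz inequality gives

$$(\|u\|-\|v\|)\Big(\frac{\|u\|}{\alpha_k}-\frac{\|v\|}{\bar\alpha_k}\Big)\le0.$$

Either $\|v\|\ge\|u\|$ or $\|v\|/\bar\alpha_k\ge\|u\|/\alpha_k$. In both cases $\|v\|/\bar\alpha_k\ge\varepsilon\min\{1,\gamma_2\}$. Inequality (3.2) for the step $\bar\alpha_k$ now shows that

$$(\nabla f(x_k),v)\ge\frac{\|v\|^2}{\bar\alpha_k}\ge\varepsilon\min\{1,\gamma_2\}\|v\|>0.$$

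It also shows that $\|v\|\le\bar\alpha_k\|\nabla f(x_k)\|\to0$. Since $\nabla f$ is continuous at the limit of $\{x_k\}$, as $k\to\infty$ in $J$ we have

$$f(x_k)-f(x_k-v)=(\nabla f(x_k),v)+o(\|v\|)=(1+o(1))(\nabla f(x_k),v).$$

This contradicts (1.6). □

Parts (a) and (b) contain Theorems 3.2 and 3.4 of Calamai and Moré (1987), and the argument that excludes stalling under (1.5) is adapted from their Theorem 2.3. Note that the conclusion covers all iterates, however rarely (1.5) is enforced.

Theorem 3.2 does not require descent, and so it also applies to nonmonotone methods and to prescribed steps.

**Corollary 3.4.** *Let $f$ be bounded below on $\Omega$ with $\nabla f$ uniformly continuous on $\Omega$. Let $\{x_k\}$ be generated by Algorithm 3.1 with $\sum\alpha_k=\infty$, and assume that*

$$f(x_{k+1})\le f(x_k)-\sigma\|x_{k+1}-x_k\|^2+\tau_k,\tag{3.8}$$

*where $\sigma>0$, $\tau_k\ge0$ and $\sum\tau_k<\infty$. Then*

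$$\limsup_{k\to\infty}\|\nabla_\Omega f(x_k)\|\le3\kappa\,C(n,\kappa)\limsup_{k\to\infty}\|e_k\|.$$

**Proof.** The sequence $f(x_k)+\sum_{i\ge k}\tau_i$ is bounded below and decreases by at least $\sigma\|x_{k+1}-x_k\|^2$ at step $k$. Hence $\{f(x_k)\}$ converges, $\|x_{k+1}-x_k\|\to0$, and Theorem 3.2 applies. □

For example, suppose that $\nabla f$ has Lipschitz constant $L$ and that $\alpha_k\le1/L$. With $s_k=\|x_{k+1}-x_k\|$, inequality (3.2) gives

$$f(x_{k+1})-f(x_k)\le-\frac{s_k^2}{\alpha_k}+\|e_k\|s_k+\frac L2s_k^2\le-\frac L4s_k^2+\alpha_k\|e_k\|^2.$$

Thus, for $f$ bounded below, the projected gradients tend to zero whenever $\sum\alpha_k=\infty$, $e_k\to0$ and $\sum\alpha_k\|e_k\|^2<\infty$.

## 4. Active sets

A set $\mathcal M$ is *identifiable* at $x^*\in\Omega$ for $z^*\in N(x^*)$ if, whenever $y_k\to x^*$ in $\Omega$ and $w_k\to z^*$ with $w_k\in N(y_k)$, the points $y_k$ eventually lie in $\mathcal M$ (Drusvyatskiy and Lewis (2014)).

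For a polyhedron $\Omega=\{x:(c_j,x)\ge\delta_j,\ 1\le j\le m\}$, let $A(x)$ be the set of constraints active at $x$. A stationary point $x^*$ is *nondegenerate* if the active normals $c_j$ are linearly independent and $\nabla f(x^*)$ is a combination of them with positive coefficients. Theorem 4.1 of Calamai and Moré (1987) states that if a sequence in $\Omega$ converges to such a point and its projected gradients tend to zero, then $A(x_k)=A(x^*)$ for all large $k$.

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Algorithm 3.1 with $e_k\to0$ and $\sum\alpha_k=\infty$, and assume that $x_k\to x^*$. Then $\nabla_\Omega f(x_k)\to0$, $d_k\to0$, and $x^*$ is stationary. The iterates eventually lie in any set that is identifiable at $x^*$ for $-\nabla f(x^*)$. If $\Omega$ is polyhedral and $x^*$ is nondegenerate, then $A(x_k)=A(x^*)$ for all large $k$.*

**Proof.** A convergent sequence satisfies the assumptions of Theorem 3.2 with $K$ the set of all indices. Hence $\nabla_\Omega f(x_k)\to0$ and $z_k\to-\nabla f(x^*)$, and (3.4) gives $d_k\to0$. Passing to the limit in $z_k\in N(x_k)$ gives $-\nabla f(x^*)\in N(x^*)$, which is stationarity. The remaining claims follow from the definition of identifiability and the result just quoted. □

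Theorem 4.1 requires no line search, no upper bound on the steps, and no rate of decay for the errors. By comparison, the identification theorem of Poon, Liang and Schönlieb (2018) for methods with vanishing errors assumes that $\liminf\alpha_k>0$, and the discussion of mini-batch methods by Qin and Liang (2025) takes $d_k\to0$ as a hypothesis. Persistent errors can prevent identification, as Duchi and Ruan (2021) have shown.

## 5. Extensions

The proof of Theorem 3.2 uses the subproblem of Algorithm 3.1 only through inequalities between the iterates. Isolating these inequalities gives a more general result.

**Theorem 5.1.** *Let $\{x_k\}$ be any sequence in $\Omega$, let $\alpha_k$, $g_k$, $e_k$ and $B_k$ be as in Algorithm 3.1, and define $d_k$ and $z_{k+1}$ by (3.1). Assume that there are numbers $\psi_k$ and $\rho\ge0$ such that*

$$\psi_j\ge\psi_i+(z_i,x_j-x_i)-\frac\rho2\|x_j-x_i\|^2,\qquad i,j\ge1.\tag{5.1}$$

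*If the assumptions of Theorem 3.2 hold with $f(x_k)+\psi_k$ in place of $f(x_k)$, and the iteration does not stall, then the second inequality of (3.5) holds.*

**Proof.** First let $\rho=0$. For $k\ge1$, condition (5.1) gives

$$(g_k,x_k-x_{k+1})+\psi_k-\psi_{k+1}\ge(B_kd_k,x_k-x_{k+1})\ge\|d_k\|\,\|x_k-x_{k+1}\|.$$

With this inequality in place of (3.2), we obtain (3.7) for the values $f(x_k)+\psi_k$. Moreover, (2.1) holds for $h_k=(g,x_k)+\psi_k$ and $\xi_k=g+z_k$. The rest of the proof of Theorem 3.2 is unchanged.

If $\rho>0$, replace $f(x)$ by $f(x)-\rho\|x\|^2/2$, $\psi_k$ by $\psi_k+\rho\|x_k\|^2/2$, and $g_k$ by $g_k-\rho x_{k+1}$. Then $z_k$ becomes $z_k+\rho x_k$, and (5.1) holds with $\rho=0$. The error becomes $e_k+\rho(x_k-x_{k+1})$, so $\eta$ is unchanged, and $\omega(\delta)$ increases by at most $\rho\delta$. The quantities $d_k$, $f(x_k)+\psi_k$ and $\nabla f(x_k)+z_k$ are also unchanged, so the first case applies. □

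We mention two applications, both with $\Omega=R^n$. The first is the proximal gradient method for $f+\psi$, where $\psi+\rho\|\cdot\|^2/2$ is proper, closed and convex. Here $x_{k+1}$ minimizes the function in Algorithm 3.1 with $\psi(x)$ added. Then $z_k\in\partial\psi(x_k)$, and (5.1) holds with $\psi_k=\psi(x_k)$. Theorem 5.1 thus bounds the distance from the origin to $\nabla f(x_k)+\partial\psi(x_k)$.

The second is gradient projection on a closed, possibly nonconvex, set $S$ of reach at least $r>0$. Such a set satisfies $(z,y-x)\le\|z\|\,\|y-x\|^2/(2r)$ whenever $y\in S$ and $x$ is a point of $S$ nearest to $x+tz$ for some $t>0$ (Federer (1959)). Suppose that $x_0\in S$, that $x_{k+1}$ is a point of $S$ nearest to $x_k-\alpha_kg_k$, and that $\|g_k\|\le\Gamma$ for all $k$. With $B_k=I$ we have $\|z_{k+1}\|\le\Gamma$, so (5.1) holds with $\psi_k=0$ and $\rho=\Gamma/r$.

## 6. Sharpness

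We first show that the conditions on the size of the steps in Theorem 3.3 are the weakest possible.

**Theorem 6.1.** *Let $n\ge2$. For a sequence $\{\alpha_k\}$ of positive numbers, the following statements are equivalent.*

(a) *The sequence is bounded and $\sum\alpha_k=\infty$.*

(b) *$\nabla_\Omega f(x_k)\to0$ whenever $\Omega\subset R^n$ is closed and convex, $f$ is bounded below with uniformly continuous gradient on $\Omega$, and the iterates (1.2) satisfy (1.3) for some $\mu_1\in(0,1)$.*

**Proof.** Theorem 3.3 shows that (a) implies (b). For the converse it suffices to give examples in one or two variables. If $\sum\alpha_k<\infty$, take $f(x)=x$ on $[0,\infty)$ and $x_0=1+\sum\alpha_k$. Then (1.3) holds, and every projected gradient has norm one.

Assume now that the steps are unbounded. Choose indices $k_1<k_2<\cdots$ with $k_{j+1}\ge k_j+2$ and $\alpha_{k_j}\ge2^j$. Set $r_k=1/\alpha_k$ at these indices and $r_k=2^{-k-3}/\max\{1,\alpha_k\}$ at all others, so that $\sum r_k<\infty$. Let $t_0=0$ and $t_{k+1}=t_k+\alpha_kr_k$. The increments at the indices $k_j$ equal $1$, and the others have sum at most $1/4$. Hence $t_k\in[i,i+1/4]$, where $i$ is the number of indices $k_j$ below $k$.

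Let $\phi'$ be the piecewise linear function with values $-r_k$ at the nodes $t_k$, extended as a constant for $t<0$. It is uniformly continuous because it tends to zero as $t\to\infty$. A primitive $\phi$ satisfies

$$\tfrac12\alpha_kr_k^2\le\phi(t_k)-\phi(t_{k+1})\le r_k+r_{k+1},$$

and is therefore bounded on $[0,\infty)$.

Let $b_0$ be smooth with period $2$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1,5/4]$. For each odd $j$ choose a smooth function $b_j$ whose compact support contains no node other than $t_{k_j}$, with $b_j(t_{k_j})=\varepsilon_j>0$ and $b_j'(t_{k_j})=0$. Scale it so that $b_j$, $b_j'$ and $b_j''$ are bounded by $2^{-j}$ and

$$\alpha_{k_j}\varepsilon_j\le\min\{\alpha_{k_j+1},\,r_{k_j}/8\}.$$

Set $b=b_0-\sum_{j\text{ odd}}b_j$, and consider

$$f(t,y)=\phi(t)+y\,b(t),\qquad\Omega=[0,\infty)\times[0,1].$$

On $\Omega$ the function $f$ is bounded and $\nabla f$ is uniformly continuous. Moreover, $b'(t_k)=0$ for all $k$. For odd $j$ we have $b(t_{k_j})=-\varepsilon_j$ and $b(t_{k_j+1})=1$, while $b(t_k)\in\{0,1\}$ at all other nodes. The iterates starting from $(0,0)$ are therefore $(t_k,y_k)$, where $y_{k_j+1}=\alpha_{k_j}\varepsilon_j$ for odd $j$, and $y_k=0$ otherwise.

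We verify (1.3) with $\mu_1=1/4$. If $k=k_j$ with $j$ odd, then $f$ decreases by at least $r_k/2-y_{k+1}\ge3r_k/8$, while

$$(\nabla f(x_k),x_k-x_{k+1})=r_k+\varepsilon_jy_{k+1}\le9r_k/8.$$

At any other index $f$ decreases by at least $\alpha_kr_k^2/2+y_k$, and the inner product equals $\alpha_kr_k^2+y_k$. Thus (1.3) holds. Finally, for odd $j$ the direction $(0,-1)$ is feasible at $x_{k_j+1}$ and has directional derivative $-1$. Hence $\|\nabla_\Omega f(x_{k_j+1})\|\ge1$. □

Taking $\alpha_k\ge\gamma_1$ in this example shows that (1.4) cannot be dropped even when (1.5) holds for every $k$.

The remaining examples concern the dimension. They have a common construction.

**Lemma 6.2.** *Let $g$ be a vector and $V$ a nonempty set in a real Hilbert space, with*

$$(g,v)=\|v\|^2,\qquad(v,v')\le\|v\|^2,\qquad v,v'\in V.\tag{6.1}$$

*Let $\Omega$ be the closed convex cone generated by $V$. Given $v_k\in V$ and $\alpha_k>0$, set $x_k=2^{-k}v_k$ and*

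$$e_k=\frac{x_k-x_{k+1}}{\alpha_k}-v_{k+1}.$$

*Then $x_{k+1}=P(x_k-\alpha_k(g+e_k))$, and the projection of $-g$ into $T(x_k)$ is $-v_k$.*

**Proof.** By (6.1), $(v_k-g,v)\le0$ for all $v\in V$, with equality at $v=v_k$. Hence $v_k-g\in N(x_k)$. The first claim follows because

$$x_k-\alpha_k(g+e_k)=x_{k+1}+\alpha_k(v_{k+1}-g).$$

The second follows because $-g=-v_k+(v_k-g)$ is an orthogonal decomposition into a tangent vector and a normal vector. □

We use two kinds of step. A *short step* has $\alpha_k=2^{-k-1}$, and then $e_k=2(v_k-v_{k+1})$. A *unit step* has $\alpha_k=1$, and then $e_k=x_k-x_{k+1}-v_{k+1}$.

**Theorem 6.3.** *In $L^2(0,1)$ there are a closed convex cone $\Omega$, a function $f$ that is bounded below on $\Omega$ and has a uniformly continuous gradient, and a sequence (1.2) with the following properties. The steps satisfy (1.3) with $\mu_1=1/2$, they are at most $1$, and they equal $1$ infinitely often. The iterates converge to $0$, but $\limsup\|\nabla_\Omega f(x_k)\|\ge1$.*

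**Proof.** Let $v(t)$ be the characteristic function of $(0,t)$, and let $g=v(1)$. Since $(v(s),v(t))=\min\{s,t\}$, the set $V=\{v(t):0<t\le1\}$ satisfies (6.1).

We number the iterates from $k=3$ and take $v_k=v(t_k)$ with $t_3=1$. If $t_k=1$, take a unit step with $t_{k+1}=1/k$. If $t_k<1$, take a short step with $t_{k+1}=\min\{1,(1+1/k)t_k\}$. The product of the factors $1+1/k$ diverges, so $t_k=1$ infinitely often. For both kinds of step $\|e_k\|\le2k^{-1/2}$.

Let $s_k=x_k-x_{k+1}$ and $R_k=2^{-k}$. For a short step, $t_{k+1}\le4t_k/3$, and hence

$$(e_k,s_k)=R_k(t_{k+1}-t_k)\le R_k(t_k-t_{k+1}/2)=(g,s_k).$$

For a unit step, $R_k/2\le s_k\le R_k$ pointwise, and hence

$$(e_k,s_k)\le\|s_k\|^2\le R_k^2\le R_k/2\le(g,s_k).$$

In both cases $(g,s_k)>0$ and

$$(g,s_k)\ge\tfrac12(g+e_k,s_k).\tag{6.2}$$

The points $x_k$ are thus distinct. They are nonzero and converge to $0$, so they are the centers of disjoint closed balls with radii $r_k\in(0,1]$. Let $\chi$ be smooth with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and define

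$$f(x)=(g,x)+\sum_k(e_k,x-x_k)\,\chi\big(\|x-x_k\|^2/r_k^2\big).$$

The terms of the series have disjoint supports and Lipschitz gradients. The $k$th term and its gradient are bounded by a fixed multiple of $\|e_k\|$. Since $e_k\to0$, the series and the series of gradients converge uniformly. Hence $\nabla f$ is uniformly continuous, and $f$ is bounded below on $\Omega$, where $(g,x)\ge0$.

We have $f(x_k)=(g,x_k)$ and $\nabla f(x_k)=g+e_k$. Lemma 6.2 gives (1.2), and (6.2) gives (1.3). Since projections are nonexpansive, $\|\nabla_\Omega f(x_k)\|\ge1-\|e_k\|$ whenever $t_k=1$. □

This example satisfies both alternative assumptions of Theorem 3.3. It is reminiscent of the failure of maximal regularity in the supremum norm for linear evolution equations in Hilbert space (Baillon (1980)).

Our last result shows that the constant in (3.5) has the right order of growth when $\kappa=1$. The construction follows the idea, going back to Whitney (1935), of letting a quantity drift along a curve of infinite length. We use the theorem of Assouad (1983) that a doubling metric space, equipped with the square root of its metric, has a bi-Lipschitz embedding into some Euclidean space.

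**Theorem 6.4.** *There is a $\beta>0$ such that the following holds for all sufficiently large $n$. There are a closed convex cone $\Omega\subset R^n$, a linear $f$ that is nonnegative on $\Omega$, and a convergent sequence generated by Algorithm 3.1 with $B_k=I$, $\alpha_k\le1$ and $\sum\alpha_k=\infty$, for which*

$$\limsup_{k\to\infty}\|\nabla_\Omega f(x_k)\|\ge\exp(\beta n)\limsup_{k\to\infty}\|e_k\|>0.$$

**Proof.** Apply Assouad's theorem to a circle of length $4$. After scaling, we obtain an integer $p$, a number $\lambda>0$, and a continuous map $\phi:R\to R^p$ of period $4$ with $\|\phi\|\le1$ and

$$\|\phi(s)-\phi(t)\|^2\ge2\lambda|s-t|,\qquad|s-t|\le2.$$

Appending the coordinate $(1-\|\phi(t)\|^2)^{1/2}$ gives unit vectors $b(t)\in R^{p+1}$ with $(b(s),b(t))\le1-\lambda|s-t|$ for $|s-t|\le2$.

Let $m\ge1$, and let $E_0,\dots,E_m$ be an orthonormal basis of $R^{m+1}$. For $t\in[j,j+1]\subset[0,m]$ set

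$$a(t)=\cos\big(\tfrac\pi2(t-j)\big)E_j+\sin\big(\tfrac\pi2(t-j)\big)E_{j+1}.$$

The inner product $(a(s),a(t))$ lies in $[0,1]$ and vanishes for $|s-t|\ge2$. The tensor product $u(t)=a(t)\otimes b(t)$ is therefore a continuous curve of unit vectors with

$$(u(s),u(t))\le\exp(-\lambda|s-t|),\qquad s,t\in[0,m].$$

In dimension $1+(m+1)(p+1)$ define

$$g=(1,0),\qquad v(t)=\frac{\tau}{1+\tau^2}\,(\tau,u(t)),\qquad\tau=\exp(-\lambda t).$$

Then $(g,v(t))=\|v(t)\|^2=\tau^2/(1+\tau^2)$. With $\sigma=\exp(-\lambda s)$ we have $(u(s),u(t))\le\sigma/\tau$, and so

$$(v(s),v(t))\le\frac{\sigma\tau(\sigma\tau+\sigma/\tau)}{(1+\sigma^2)(1+\tau^2)}=\|v(s)\|^2.$$

Thus $V=\{v(t):0\le t\le m\}$ satisfies (6.1).

Apply Lemma 6.2 with $f(x)=(g,x)$ and $v_k=v(t_k)$, where $t_0=0$. If $t_k=0$, take a unit step with $t_{k+1}=m$. Otherwise take a short step with $t_{k+1}=\max\{0,t_k-1/k\}$. Then $x_k\to0$, and $t_k=0$ infinitely often, so $\sum\alpha_k=\infty$. The errors of the short steps tend to zero because $v$ is uniformly continuous, and those of the unit steps tend to $-v(m)$. Hence

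$$0<\limsup\|e_k\|=\|v(m)\|\le\exp(-\lambda m),\qquad\limsup\|\nabla_\Omega f(x_k)\|=\|v(0)\|=2^{-1/2}.$$

Take the largest $m$ with $1+(m+1)(p+1)\le n$, and regard $g$ and $V$ as lying in $R^n$. The result follows for any positive $\beta<\lambda/(p+1)$. □

This amplification is caused by the short steps. If $\alpha_k\ge\gamma_1$ in Theorem 3.2, then $d_k\to0$, and (3.1) shows that (3.5) holds with $\eta$ on the right side.

## 7. Concluding remarks

For a function that is bounded below and has a uniformly continuous gradient on a closed convex subset of $R^n$, bounded steps with sufficient decrease drive the projected gradients to zero unless the iteration stalls. A safeguard against short steps is therefore needed only to prevent stalling, and for that purpose it can be applied as rarely as one likes, provided it is applied infinitely often.

Two quantitative questions remain. For a fixed metric, Theorems 2.2 and 6.4 show that the best constant in (3.5) is exponential in $n$, but they do not determine the base. For variable metrics our upper bound is doubly exponential in $n$, and we do not know whether this growth can occur.
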